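\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\NE}{NE}

\begin{document}
\title{A Short Proof of the Exponential Randomness Asymmetry in Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Exponential Randomness Asymmetry}
\institute{}
\maketitle

\begin{abstract}
The complexity of a rational mixed strategy is the least common denominator of its probabilities. The main theorem of Orzech and Rinard gives $n\times n$ games with payoffs in $\{0,1\}$ in which playing a Nash equilibrium requires complexity $2^{\Theta(n)}$ from one player and exactly $n$ from the other. It also gives constant-sum games that require the same exponential complexity from both players. We prove both statements, for every $n$, with one short induction. Our games are built by repeatedly substituting a game for one strategy of rock--paper--scissors. Each has a unique equilibrium, and the exponential complexity is exactly the Fibonacci number $F_{n+1}$. The only fact about games that the proof uses is the best-response condition.
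\end{abstract}

\section{Introduction}
A player who samples exactly from a mixed strategy typically stores its probabilities as integers over a common denominator. Orzech and Rinard~\cite{OR23} asked how large this denominator must be at a Nash equilibrium (NE). They showed that, even with binary payoffs, it can be exponential in the number of strategies for one player and linear for the other. We give a short, self-contained proof of this theorem, using a different family of games. We first recall the model, and then state the result and compare the two proofs.

\subsection{Model and motivation}
The following definitions are from~\cite{OR23}.

\begin{definition}
The \emph{complexity} $C(x)$ of a distribution $x$ is the least positive integer $q$ for which $qx$ is an integer vector, or $\infty$ if there is none. For a two-player game $(A,B)$ with set of NEs $\NE(A,B)$, let
\[
C_1(A,B)=\min_{(x,y)\in\NE(A,B)}C(x),\qquad C_2(A,B)=\min_{(x,y)\in\NE(A,B)}C(y).
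\]
\end{definition}

Thus player $i$ cannot take part in any NE when restricted to strategies of complexity below $C_i(A,B)$. A lower bound on $C_i$ has to hold for \emph{all} equilibria, whatever their supports, and it has to survive reducing the probabilities to lowest terms.

\subsection{Our results}
Let $F_0=0$, $F_1=1$ and $F_{k+1}=F_k+F_{k-1}$. We prove the main theorem of Orzech and Rinard \cite[Theorem 3]{OR23} with an explicit exponent.

\begin{theorem}\label{thm:main}
Let $g(n)=\log_2F_{n+1}=\Theta(n)$. For every $n\ge1$:
\begin{enumerate}
\item\label{item:gap} there are $A,B\in\{0,1\}^{n\times n}$ with $C_1(A,B)=2^{g(n)}$ and $C_2(A,B)=n$;
\item\label{item:const} there are $A,B\in\{0,1\}^{n\times n}$ forming a constant-sum game with $C_1(A,B)=C_2(A,B)=2^{g(n)}$.
\end{enumerate}
Each of these games has exactly one NE, which is fully mixed.
\end{theorem}

To pass from size $n$ to size $n+2$, we place the old strategies, as one block, in a rock--paper--scissors cycle with two new strategies. At an equilibrium, positive weight on one member of the cycle forces positive weight on the next, so all three are played. Induction then determines the weights inside the block, and the two new weights are the next two Fibonacci numbers. The first weight is $1$, so nothing cancels when we normalize.

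\begin{example}
For $n=6$ the construction gives
\[
\setlength{\arraycolsep}{4pt}
B_6=\begin{pmatrix}
0&1&0&1&0&1\\
1&0&0&1&0&1\\
1&1&0&0&0&1\\
0&0&1&0&0&1\\
1&1&1&1&0&0\\
0&0&0&0&1&0
\end{pmatrix},\qquad
x=\frac1{13}(1,1,1,2,3,5).
\]
In the only NE of $(I_6,B_6)$, player 1 plays $x$ and player 2 plays uniformly, so $C_1=13$ and $C_2=6$. Exchanging columns $3,4$ and columns $5,6$ gives a symmetric matrix $S_6$. In the constant-sum game where player 2 has payoff matrix $S_6$, both players must play $x$.
\end{example}

\paragraph{Relationship with the original proof.}
The only earlier proof of Item~\ref{item:gap} that we know of is the one in~\cite{OR23}. It uses banded matrices governed by two linear recurrences of order four. Equilibria with partial support are excluded by a case analysis and by estimates involving the characteristic roots. The denominator is a sum of cofactors divided by a greatest common divisor. That divisor is bounded, outside a sparse set of sizes, by analyzing the Euclidean algorithm, and the remaining sizes are treated by padding. Lemma~\ref{lmm:key} below replaces all of these steps.

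Our games give the same storage gap as those of~\cite{OR23}, namely $\Theta(n^2)$ bits against $\Theta(n)$ bits (Corollary~\ref{cor:bits}). The games of~\cite{OR23} have two further features that are not part of the theorem and that ours lack: the matrices for Item~\ref{item:gap} are sparse, and the equilibrium probabilities are within a constant factor of each other. We do not revisit the separate upper bound \cite[Theorem 1]{OR23}.

\subsection{Organization}
Section~\ref{sec:related} discusses related work and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:basic} reduces both items to one property of a matrix. Section~\ref{sec:bounds} constructs matrices with this property and proves Theorem~\ref{thm:main}. Appendix~\ref{app:sqrt}, which is not needed for Theorem~\ref{thm:main}, derives the other lower bound of~\cite{OR23} from the same induction.

\section{Related Work}\label{sec:related}

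\subsection{Patience of Matrix Games}
Hansen, Ibsen-Jensen, Podolskii and Tsigaridas~\cite{HIPT13} study the smallest positive probability needed for optimal play in zero-sum games, and construct binary games in which it is $n^{-\Omega(n)}$. They also give a Fibonacci example \cite[Proposition 22]{HIPT13}: a binary Hessenberg matrix $D_n$ whose unique optimal strategies both have denominator $2F_n-1$. So Item~\ref{item:const} on its own, with a slightly different $g$, already has a short proof in their work. That proof does not give Item~\ref{item:gap}. For example, $(I_n,D_n)$ has pure NEs. Our contribution is a short proof of Item~\ref{item:gap} that also yields Item~\ref{item:const} with the same $g$.

\subsection{Rock--Paper--Scissors Variants}
Substituting a game for a strategy is a known operation on tournament games. Thananopavarn \cite[Section 3.2]{Tha24} describes its effect on the equilibrium, and Maimon~\cite{Mai25a,Mai25b} iterates it on rock--paper--scissors to obtain maximally imbalanced games. For odd $n$, our matrix $B_n$ is the adjacency matrix of this iterated tournament. The two-player games in those papers are symmetric zero-sum games with draws. There the two players use the same strategy, and it can be fully mixed only for odd $n$. We use the adjacency matrix as the payoff matrix of one player only, and reach even $n$ through a second base case.

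\subsection{Imitation Games}
Games of the form $(I_n,B)$ are the \emph{imitation games} of McLennan and Tourky~\cite{MT05}. Our stable vectors are their $I$-equilibria up to scaling, and the argument of Lemma~\ref{lmm:imitation} is theirs. Lemma~\ref{lmm:constant} is a standard complementary slackness argument. We follow~\cite{OR23} in using an imitation game for Item~\ref{item:gap} and a symmetry of its matrix for Item~\ref{item:const}. Up to relabeling, our $B_4$ is also the $4\times4$ member of the family in~\cite{OR23}, which is attributed there to Bonifaci, Di Iorio and Laura~\cite{BDL08}.

\section{Problem Setup}\label{sec:setup}
\paragraph{Games:}
In the game $(A,B)$, player 1 chooses a distribution $x$ over the rows and player 2 chooses a distribution $y$ over the columns. They receive $x^TAy$ and $x^TBy$, respectively. The best-response condition says that $(x,y)$ is a NE iff $x$ is supported on the largest entries of $Ay$ and $y$ is supported on the largest entries of $x^TB$. A distribution is \emph{fully mixed} if all its entries are positive.

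\paragraph{Vectors and matrices:}
We write $I_n$ and $J_n$ for the $n\times n$ identity and all-ones matrices, $\zero$ and $\one$ for the all-zeros and all-ones column vectors, and $U_n=\one/n$ for the uniform distribution. The sum of the entries of a nonnegative vector $x$ is $|x|$.

\begin{definition}
A nonzero vector $x\ge\zero$ is \emph{stable} for a square matrix $B$ if $(x^TB)_j$ is a largest entry of $x^TB$ whenever $x_j>0$.
\end{definition}

Stability is unaffected by positive scaling. A nonzero $x\ge\zero$ is stable if $x^TB$ is a constant vector, and the converse holds when all entries of $x$ are positive.

\section{Basic Properties}\label{sec:basic}
\begin{lemma}\label{lmm:imitation}
Suppose that $B\in\R^{n\times n}$ has exactly one stable distribution $p$, and that $p$ is fully mixed. Then $\NE(I_n,B)=\{(p,U_n)\}$.
\end{lemma}
\begin{proof}
The vectors $I_nU_n$ and $p^TB$ are constant, so $(p,U_n)$ is a NE. Let $(x,y)$ be any NE. If $x_j>0$, then $y_j$ is a largest entry of $y$. In particular $y_j>0$, so $(x^TB)_j$ is a largest entry of $x^TB$. Thus $x$ is stable, and $x=p$. Now every $x_j$ is positive, so every $y_j$ is a largest entry of $y$. Hence $y=U_n$.
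\qed\end{proof}

\begin{lemma}\label{lmm:constant}
Let $B,p$ be as in Lemma~\ref{lmm:imitation}, and let $S$ be a symmetric matrix obtained by permuting the columns of $B$. Then $\NE(J_n-S,S)=\{(p,p)\}$.
\end{lemma}
\begin{proof}
Since $p^TB$ is constant, $p^TS=v\one^T$ for some $v$, and $Sp=v\one$ by symmetry. So $(p,p)$ is a NE. Let $(x,y)$ be any NE and put $u=x^TSy$. Neither player gains by deviating, so $x^TS\le u\one^T$ and $Sy\ge u\one$. Averaging with the weights $p$ gives
\[
v=x^TSp\le u\le p^TSy=v.
\]
All these weights are positive, so both vector inequalities are equalities. Thus $x^TS$ and $y^TS$ are constant, and hence so are $x^TB$ and $y^TB$. Therefore $x$ and $y$ are stable for $B$, and $x=y=p$.
\qed\end{proof}

\section{Worst-Case Bounds}\label{sec:bounds}

\subsection{$2^{\Omega(n)}$ Lower Bound}
Define binary matrices $B_n$ with zero diagonal by
\begin{equation}\label{eq:B}
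\setlength{\arraycolsep}{4pt}
B_1=(0),\qquad
B_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
B_{n+2}=\begin{pmatrix}
B_n&\zero&\one\\
\one^T&0&0\\
\zero^T&1&0
\end{pmatrix}.
\end{equation}
Let $w_n=(1,F_1,\dots,F_{n-1})\in\R^n$. The Fibonacci recurrence gives $|w_n|=F_{n+1}$.

\begin{lemma}\label{lmm:key}
For every $n\ge1$ we have $w_n^TB_n=F_{n-1}\one^T$, and every stable vector for $B_n$ is a positive multiple of $w_n$.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. For $n=2$ we have $x^TB_2=(x_2,x_1)$, so $w_2^TB_2=(1,1)$. If $x_1\ne x_2$, then the index with the larger weight has the smaller payoff, so $x$ is not stable.

Assume the lemma for $n$. Write $x=(z,a,b)\ge\zero$ with $z\in\R^n$. Then
\begin{equation}\label{eq:payoff}
x^TB_{n+2}=\bigl(z^TB_n+a\one^T,\ \ b,\ \ |z|\bigr).
\end{equation}
For $x=w_{n+2}=(w_n,F_n,F_{n+1})$, every entry of \eqref{eq:payoff} equals $F_{n+1}$, as required.

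Now let $x$ be stable, and let $M$ be the largest entry of \eqref{eq:payoff}. Then $M\ge\max\{a,b,|z|\}>0$, and stability gives a cycle of implications:
\begin{itemize}
\item If $a>0$, then $b=M>0$.
\item If $b>0$, then $|z|=M>0$.
\item If $|z|>0$, pick $j$ with $z_j>0$. Then $(z^TB_n)_j+a=M\ge|z|$. Since $B_n$ is binary with zero diagonal, $(z^TB_n)_j\le|z|-z_j$. So $a\ge z_j>0$.
\end{itemize}
As $x\ne\zero$, all three of $a,b,|z|$ are positive. The first $n$ entries of \eqref{eq:payoff} differ from $z^TB_n$ by a constant, so $z$ is stable for $B_n$. By induction we may rescale $x$ so that $z=w_n$. All entries of $x$ are now positive, so all entries of \eqref{eq:payoff} are equal:
\[
F_{n-1}+a=b=F_{n+1}.
\]
Hence $x=(w_n,F_n,F_{n+1})=w_{n+2}$.
\qed\end{proof}

By Lemma~\ref{lmm:key}, the fully mixed distribution $p_n=w_n/F_{n+1}$ is the only stable distribution for $B_n$. Since $w_n$ is an integer vector with first entry $1$, we have $C(p_n)=F_{n+1}$.

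\begin{corollary}[Restatement of Theorem~\ref{thm:main}, Item~\ref{item:gap}]
For every $n\ge1$, $C_1(I_n,B_n)=F_{n+1}$ and $C_2(I_n,B_n)=n$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lmm:imitation}, the only NE is $(p_n,U_n)$.
\qed\end{proof}

\begin{corollary}\label{cor:bits}
At the NE of $(I_n,B_n)$, write each strategy over its least common denominator. Storing the numerators in binary takes $\Theta(n^2)$ bits for player 1 and $\Theta(n)$ bits for player 2.
\end{corollary}
\begin{proof}
The numerators are the entries of $w_n$ and of $\one$, and $F_k$ has $\Theta(k)$ bits.
\qed\end{proof}

\subsection{Constant-Sum Games}
Exchange the two new columns at every step of \eqref{eq:B}. This gives
\begin{equation}\label{eq:S}
\setlength{\arraycolsep}{4pt}
S_1=B_1,\qquad S_2=B_2,\qquad
S_{n+2}=\begin{pmatrix}
S_n&\one&\zero\\
\one^T&0&0\\
\zero^T&0&1
\end{pmatrix}.
\end{equation}

\begin{corollary}[Restatement of Theorem~\ref{thm:main}, Item~\ref{item:const}]
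For every $n\ge1$, $C_1(J_n-S_n,S_n)=C_2(J_n-S_n,S_n)=F_{n+1}$.
\end{corollary}
\begin{proof}
By \eqref{eq:S}, the matrix $S_n$ is symmetric and is a column permutation of $B_n$. By Lemma~\ref{lmm:constant}, the only NE is $(p_n,p_n)$.
\qed\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{HIPT13}

\bibitem[BDL08]{BDL08}
V.~Bonifaci, U.~Di Iorio and L.~Laura. The complexity of uniform Nash equilibria and related regular subgraph problems. \emph{Theoretical Computer Science} 401 (2008).

\bibitem[HIPT13]{HIPT13}
K.~A. Hansen, R.~Ibsen-Jensen, V.~V. Podolskii and E.~Tsigaridas. Patience of matrix games. \emph{Discrete Applied Mathematics} 161 (2013). Numbering as in arXiv:1206.1751.

\bibitem[Mai25a]{Mai25a}
I.~Maimon. Different forms of imbalance in strongly playable discrete games I: Two-player RPS games. arXiv:2511.00374 (2025).

\bibitem[Mai25b]{Mai25b}
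I.~Maimon. Different forms of imbalance in strongly playable discrete games II: Multi-player RPS games. arXiv:2511.13736 (2025).

\bibitem[MT05]{MT05}
A.~McLennan and R.~Tourky. From imitation games to Kakutani. Manuscript (2005).

\bibitem[OR23]{OR23}
E.~Orzech and M.~Rinard. Randomness requirements and asymmetries in Nash equilibria. arXiv:2312.17364 (2023).

\bibitem[Tha24]{Tha24}
A.~Thananopavarn. Nash equilibria of Rock Paper Scissors variants. arXiv:2410.13560 (2024).

\end{thebibliography}

\appendix

\section{$2^{\Omega(\sqrt n)}$ Lower Bound}\label{app:sqrt}
Orzech and Rinard also prove a version of Theorem~\ref{thm:main} with exponent $\tilde\Theta(\sqrt n)$ \cite[Theorem 2]{OR23}, using a separate construction and the prime number theorem. In our construction it suffices to change the base case.

\begin{theorem}
Both items of Theorem~\ref{thm:main} also hold, for every $n\ge1$, with $g$ replaced by some function $f(n)=\Theta(\sqrt n)$.
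\end{theorem}
\begin{proof}
Let $k=\lfloor\sqrt n\rfloor-1$ and $m=n-2k\ge1$. Start from the symmetric matrix $B=J_m-I_m$. Here $(x^TB)_j=|x|-x_j$, so a largest entry of a stable vector is also a smallest entry. The stable vectors are therefore the positive multiples of $w=\one$. We have $|w|=q$ and $w^TB=v\one^T$, where $(q,v)=(m,m-1)$.

Apply the recursive step of \eqref{eq:B} $k$ times. The cycle of implications in Lemma~\ref{lmm:key} uses only that the old matrix is binary with zero diagonal. So at each step a stable vector $(z,a,b)$ can be rescaled to have $z=w$, and then $v+a=b=q$. Conversely, these values make \eqref{eq:payoff} constant. The step thus replaces
\[
w\ \text{ by }\ (w,\,q-v,\,q)\qquad\text{and}\qquad(q,v)\ \text{ by }\ (3q-v,\,q).
\]
This preserves $0\le v<q$, keeps $w$ a positive integer vector with first entry $1$, and multiplies $q$ by a factor between $2$ and $3$.

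The final $n\times n$ matrix has exactly one stable distribution, $w/q$. It is fully mixed and has complexity $q$, where $2^km\le q\le3^km$. The column exchanges of \eqref{eq:S} make the matrix symmetric. Lemmas~\ref{lmm:imitation} and~\ref{lmm:constant} now give both items with $f(n)=\log_2q=\Theta(\sqrt n)$.
\qed\end{proof}

\end{document}
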